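# Competing Against Equilibria with Local Feedback: Optimal Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players face an adversarial sequence of zero-sum games and want their total payoff to match the value of the summed game. If every payoff function is revealed in full, this Nash Equilibrium (NE) regret is known to be $\tilde O(\sqrt T)$ for convex-concave games and $O(\ln T)$ for strongly convex-concave ones. We determine the minimax NE regret, up to a factor $O(\ln^2T)$, when the players see only local information. In each total dimension $d\ge2$, it is $T^{(d+2)/(d+4)}$ with gradient feedback and $T^{(d+4)/(d+6)}$ with bandit feedback. The lower bounds hold for smooth, strongly convex-concave payoffs, and they remain linear in $T$ until $T$ is exponential in $d$. The upper bounds hold for all Lipschitz convex-concave payoffs and for all smooth nonconvex-nonconcave payoffs. For smooth games we also find the best rate that any local oracle can give, $T^{\max\{2/3,\,d/(d+2)\}}$. The main tool is a bound on the number of flat regions of a nonsmooth saddle function.

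## 1 Introduction

Cardoso, Abernethy, Wang and Xu [1] asked whether two players can match the equilibrium payoff of the average of a sequence of games that changes arbitrarily. They proved that no-regret dynamics cannot do this. They also gave an algorithm that can, by solving a regularized sum of all past games in every round.

That algorithm needs each payoff function on its whole domain. In most uses of min-max optimization, including the training of generative adversarial networks considered in [1], a round yields much less: a gradient, or only a payoff. The impossibility theorem of [1] excludes one family of methods that use this information. It leaves open whether some other gradient method is as good as the full-information algorithm. We show that none is, and we find the optimal rates.

Section 1.1 defines the problem, Section 1.2 states the results, and Section 1.3 reviews earlier work.

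### 1.1 Problem Formulation: Online Games with Local Feedback

Let $X\subset\mathbb R^{d_1}$ and $Y\subset\mathbb R^{d_2}$ be compact and convex, with $d_1,d_2\ge1$. Each lies in the Euclidean unit ball and contains the ball of radius $\rho>0$ about the origin. Put $Z=X\times Y$ and $d=d_1+d_2$.

In round $t\le T$, an adversary who has seen all earlier actions chooses $f_t:Z\to\mathbb R$. At the same time, the players jointly choose a possibly random point $z_t=(x_t,y_t)\in Z$. Player 1 pays $f_t(z_t)$ to Player 2. Define

$$F_t=\sum_{s\le t}f_s,\qquad V(F)=\inf_{\mu}\sup_{\mu'}\iint F\,d\mu\,d\mu',\qquad \mathrm{Reg}_T=\sum_{t=1}^Tf_t(z_t)-V(F_T),$$

where $\mu,\mu'$ are distributions on $X,Y$. The *NE regret* is $|\mathrm{Reg}_T|$. For convex-concave $F$ we have $V(F)=\min_x\max_yF$, so this agrees with [1]. The *minimax NE regret* of a class of payoffs is the smallest worst-case value of $\mathbb E|\mathrm{Reg}_T|$.

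Let $Q(x,y)=\|x\|^2-\|y\|^2$. We use three classes of 1-Lipschitz functions $f:Z\to[-1,1]$:

- $\mathcal F_{\rm weak}$: the function $f+Q/2$ is convex-concave. This includes every convex-concave $f$.
- $\mathcal F_{\rm smooth}$: $f$ is $C^2$ and $\|\nabla^2f\|_{\rm op}\le1$. No convexity is assumed.
- $\mathcal F_{\rm strong}$: $f\in\mathcal F_{\rm smooth}$, and $f$ is $\frac1{200}$-strongly convex-concave.

Thus $\mathcal F_{\rm strong}\subset\mathcal F_{\rm smooth}\subset\mathcal F_{\rm weak}$.

Under *feedback of order $k$*, the players observe the derivatives of $f_t$ at $z_t$ of orders $0,\dots,k$. Order 0 is bandit feedback and order 1 is gradient feedback. Where a derivative does not exist, the answer is arbitrary. More generally, a *local oracle* reports $f_t(z_t)$ together with any information that is the same for functions that agree near $z_t$.

### 1.2 Main Contributions

For $k\in\{0,1,2\}$ let

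$$\alpha_k=\max\Big\{\frac23,\ \frac{d+4-2k}{d+6-2k}\Big\}.$$

For fixed $X$ and $Y$, we prove that the minimax NE regret is $\Omega(T^{\alpha_k})$ and $O(T^{\alpha_k}\ln^2T)$ in each of the following cases.

| Feedback | Any payoff class between | Rate |
|---|---|---|
| Bandit | $\mathcal F_{\rm strong}$ and $\mathcal F_{\rm weak}$ | $T^{(d+4)/(d+6)}$ |
| Gradient | $\mathcal F_{\rm strong}$ and $\mathcal F_{\rm weak}$ | $T^{(d+2)/(d+4)}$ |
| Order 2, or any richer local oracle | $\mathcal F_{\rm strong}$ and $\mathcal F_{\rm smooth}$ | $T^{\max\{2/3,\,d/(d+2)\}}$ |

- First, every local method suffers a curse of dimensionality (Theorem 1). This happens on a class where full information gives dimension-free $O(\ln T)$ NE regret.
- Second, we smooth an adversarial sequence of nonsmooth saddle functions online, with nearly the same bias and variance as if they were smooth (Theorem 2).
- Third, we attain the bandit and gradient rates (Theorem 4). The algorithm also maintains an approximate equilibrium of the cumulative game.
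- Fourth, for smooth games, neither convexity nor derivatives beyond the second improve the exponent (Section 6).

### 1.3 Related Work

The closest works are [1] and its companion [2]. With full information, they prove $\tilde O(\sqrt T)$ NE regret for convex-concave games, and [2] proves $O(\ln T)$ for strongly convex-concave games. Their bandit result is a $\tilde O(T^{5/6})$ bound on $|\mathbb E\,\mathrm{Reg}_T|$ for matrix games. Our hard instances are not bilinear, so they do not bear on that special case.

Zhang, Zhao, Luo and Zhou [3] study evolving matrix games with gradient feedback under other benchmarks. Vyas and Bullins [4] extend the incompatibility of NE regret and individual regret to strongly convex-concave games, and then also change the benchmark. We know of no earlier rates for NE regret in general convex-concave games with local feedback.

Individual regret behaves very differently. On $\mathcal F_{\rm strong}$ it is $O(\ln T)$ with gradients [7]. For convex losses it is $\tilde O(\mathrm{poly}(d)\sqrt T)$ even with bandit feedback [6].

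Our proofs borrow several ideas.

- Playing a smoothed action and reweighting the observation comes from [5], and data-dependent kernels come from [6]. Our bias bound uses the potential argument for continuous exponential weights, as in [7].
- Simchowitz, Jamieson, Suchow and Griffiths [8] learn a fixed univariate convex function by sampling according to its local flatness. The integral in Lemma 2 is a multivariate saddle analogue of their complexity measure.
- Lemmas 1 and 2 are modelled on Macbeath regions of convex bodies [9] and their analysis by polarity [10]. A saddle function has no convex epigraph, so we use a mixed-difference identity and Minty's change of variables [11].
- The derivative estimates use averaged Taylor formulas [12].
- The lower bound combines the parallel scenarios of [1], bump functions from nonparametric statistics [13], and costly exploration as in partial monitoring [14].

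## 2 Preliminaries

### 2.1 Notation

Norms of vectors are Euclidean, and $\mathbb B$ is the unit ball. We write $|S|$ for the volume of a body or the size of a finite set, and $S^\circ$ for the polar of $S$. The letter $C$ denotes constants that depend only on $d$ and $\rho$. For a density $K$, put $Kf=\int Kf$. Note that $|V(F)-V(F')|\le\|F-F'\|_\infty$, and that $V(F+c)=V(F)+c$ for a constant $c$.

### 2.2 Second Differences

For $z=(x,y)$ and $\xi=(u,v)$ with $z\pm\xi\in Z$, define

$$\phi_z(u)=f(x+u,y)+f(x-u,y)-2f(z),\qquad \psi_z(v)=2f(z)-f(x,y+v)-f(x,y-v),$$

and $D^f_z(\xi)=\phi_z(u)+\psi_z(v)$. For other $\xi$, put $D_z^f(\xi)=+\infty$. This function is even in $u$ and in $v$ separately. Where it is finite, it is linear in $f$, ignores constants, and is at most $4\|f\|_\infty$ in absolute value. If $f$ is $L$-Lipschitz, it is also at most $3L\|\xi\|$ there.

If $f$ is convex-concave, then $\phi_z$ and $\psi_z$ are nonnegative, convex, and zero at the origin. Hence

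$$a\,D_z^f(\xi)\le D_z^f(a\xi)\qquad\text{for all }a\ge1.\tag{1}$$

### 2.3 Two Classical Results

*John's theorem* [15]. For each convex body $S\subset\mathbb R^n$ there are a point $c$ and an origin-centred ellipsoid $E$ with $c+E\subseteq S\subseteq c+nE$.

*Freedman's inequality* [16]. Suppose a martingale $M_t$ starts at 0, has increments bounded by $b$, and has conditional variances summing to at most $v$. Then $\Pr(\max_t|M_t|\ge h)\le2\exp(-h^2/(2v+2bh))$.

## 3 Challenges of Local Feedback: An Impossibility Result

**Theorem 1.** *Let $k\in\{0,1,2\}$ and $T\ge6$. For every algorithm with feedback of order $k$, both of the following are at least $10^{-7}\rho^2T^{\alpha_k}-\sqrt T$:*

*(a) the supremum of $\mathbb E|\mathrm{Reg}_T|$ over fixed sequences in $\mathcal F_{\rm strong}$;*

*(b) the supremum of $|\mathbb E\,\mathrm{Reg}_T|$ over randomized adaptive adversaries that use $\mathcal F_{\rm strong}$.*

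*For $k=2$ the bound holds with any local oracle.*

Part (b) covers the weaker criterion used for bandits in [1]. The constant does not depend on $d$, and $T^{\alpha_k}\ge T/4$ whenever $T\le2^d$. So on unit balls the NE regret is $\Omega(T)$ for all horizons between an absolute constant and $2^d$.

Extra queries help little. With $\Lambda$ local queries to $f_t$ per round, of which only the played one is charged, the bound is still $\Omega(\rho^2T(\Lambda T)^{-2/d})-\sqrt T$.

The full proof is in the Appendix. The adversary uses three phases. Phase I pushes the saddle point of the cumulative game to the boundary. In phase II that boundary point minimizes the current payoff over *both* variables. Each visit to the interior therefore creates an excess payoff that the players cannot cancel. During this phase the adversary hides a bump of width $r$ and height $r^2$ in the interior. Phase III moves the saddle point onto the bump, so that the benchmark depends on its sign.

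There are about $r^{-d}$ hiding places, and inspecting one takes about $r^{2k-4}$ visits. Missing the bump costs about $r^2T$. Balancing the two costs gives the exponent.

## 4 Smoothing Convex-Concave Functions Online

Theorem 1 suggests that the players must estimate $F_t$ everywhere. A smooth function is within $\epsilon$ of affine on balls of radius about $\sqrt\epsilon$, so $\epsilon^{-d/2}$ local averages describe it. Near a kink the radius must be about $\epsilon$, and using that radius everywhere requires $\epsilon^{-d}$ averages. We avoid this loss by adapting the shape of each average to the curvature accumulated so far.

In Sections 4–6, fix $k$ and set

$$\ell=\ln T,\qquad\epsilon=\ell^2T^{\alpha_k-1},\qquad H=\epsilon T.$$

We assume that $T$ exceeds a constant depending on $d$ and $\rho$, since otherwise the bound $|\mathrm{Reg}_T|\le2T$ suffices. In particular $\epsilon\le1/2$, $\ell\ge2$ and $H\ge8$.

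Take $\epsilon$-nets $\mathcal X\subset(1-\epsilon)X$ and $\mathcal Y\subset(1-\epsilon)Y$ such that $\mathcal G=\mathcal X\times\mathcal Y$ has at most $(3/\epsilon)^d\le T^d$ points. Rounding $x$ and $y$ separately to nearest net points gives $[z]\in\mathcal G$ with $\|z-[z]\|\le3\epsilon$.

For a bounded Borel function $J$ and an interior point $z$, define

$$m^J(z)=\int e^{-D_z^J(\xi)/H}d\xi,\qquad\pi_z^J(\xi)=\frac{e^{-D_z^J(\xi)/H}}{m^J(z)}.$$

The *kernel* $K_z^J$ is the density of $z+\kappa\xi$ for $\xi\sim\pi^J_z$. Here $\kappa=c_1/\ell$, where $c_1=c_1(d,\rho)\le1/64$ is a sufficiently small positive constant. The kernel is supported in $Z$.

**Theorem 2.** *Let $t\le T$ and $f_1,\dots,f_t\in\mathcal F_{\rm weak}$, and put $J_s=F_s+sQ$. For $0\le s<t$, let $\hat J_s$ be a Borel function that, after adding a constant, is within $5H$ of $J_s$ in sup norm. Put $K_{s,z}=K_z^{\hat J_{s-1}}$. Then*

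$$\sum_{s\le t}|K_{s,z}f_s-f_s(z)|\le H\qquad\text{for all }z\in\mathcal G,\tag{2}$$

$$\int\max_{z\in\mathcal G}K_{t,z}(w)\,dw\le C\ell^d\epsilon^{-d/2}.\tag{3}$$

Inequality (2) holds because every unit of bias at $z$ reduces the volume $m^{J_s}(z)$, which cannot become too small. Inequality (3) will control the variance, and it rests on two lemmas. The first says that nearby points have comparable flat regions.

**Lemma 1.** *If $f$ is convex-concave and $z,z+\xi\in Z$, then for every $\zeta$,*

$$D^f_z(\zeta)\le D^f_z(64\xi)+D^f_{z+\xi}(4\zeta).$$

The second counts those regions.

**Lemma 2.** *If $J$ is convex-concave and $4T$-Lipschitz, then*

$$\int_{(1-\epsilon/2)Z}\frac{dw}{m^J(w)}\le C\epsilon^{-d/2}.$$

The idea of Lemma 2 is that a small flat region forces a large set of approximate subgradients. Monotonicity limits the total volume of those sets.

## 5 Bandit and Gradient Feedback

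### 5.1 One-Point Estimates

Let $(K_z)_{z\in\mathcal G}$ be densities on $Z$. From one observation of $f$ we estimate all the numbers $K_zf$ at once.

*Bandit feedback.* Put $\bar K=\max_zK_z$ and $N=\int\bar K$. Draw $W$ with density $\bar K/N$ and set

$$\hat g(z)=N\,\frac{K_z(W)}{\bar K(W)}\,f(W).$$

*Gradient feedback.* Let $U$ be uniform on $Z$ and independent of $W_0\sim K_z$. For $s\in(0,1)$, let $K_z^s$ be the density of $W_s=(1-s)W_0+sU$, and let $b_z^s(w)=\mathbb E[W_0-U\mid W_s=w]$. Put $\bar K^s=\max_zK_z^s$ and $N_s=\int\bar K^s$.

Draw $s$ from the density $\omega(s)\propto1/\max(s,\sqrt\epsilon)$. Then draw $W$ with density $\bar K^s/N_s$ and set

$$\hat g(z)=\frac{N_s}{\omega(s)}\,\frac{K_z^s(W)}{\bar K^s(W)}\,\langle\nabla f(W),b_z^s(W)\rangle.$$

The gradient exists almost surely by Rademacher's theorem. This estimate does not use function values.

**Theorem 3.** *Let $k\in\{0,1\}$ and $f\in\mathcal F_{\rm weak}$, and suppose the densities satisfy (3). Then $\mathbb E\hat g(z)=K_zf-c(f)$, where $c(f)=0$ for $k=0$ and $c(f)=\mathbb Ef(U)$ for $k=1$. Moreover,*

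$$|\hat g(z)|\le\frac{C\epsilon^2T}{\ell^2},\qquad\mathbb E\,\hat g(z)^2\le\frac{C\epsilon^3T}{\ell^2}.\tag{4}$$

### 5.2 Kernel Regularized Follow-the-Leader

We regard a function on $\mathcal G$ as a matrix and apply the entropic saddle-point update of [1] to the estimates. For distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, put $R_X(p)=\sum_ip_i\ln(|\mathcal X|p_i)$ and $R_Y(q)=\sum_jq_j\ln(|\mathcal Y|q_j)$.

> **Algorithm 1: Kernel-RFTL**
>
> Set $A_0=0$ and $\eta=\ell/H$. For $t=1,\dots,T$:
>
> 1. Let $(p_t,q_t)$ be the saddle point of $p^\top A_{t-1}q+(R_X(p)-R_Y(q))/\eta$.
> 2. Put $\hat J_{t-1}(z)=A_{t-1}([z])+(t-1)Q(z)$ and $K_{t,z}=K_z^{\hat J_{t-1}}$.
> 3. With probability $\epsilon$, play the point $W$ of Section 5.1 for these kernels and set $B_t=\hat g/\epsilon$.
> 4. Otherwise, draw $z\sim p_t\otimes q_t$, play $z_t\sim K_{t,z}$, and set $B_t=0$.
> 5. Put $A_t=A_{t-1}+B_t$.

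**Theorem 4.** *Let $k\in\{0,1\}$. Against every adaptive adversary using $\mathcal F_{\rm weak}$, Kernel-RFTL satisfies*

$$\mathbb E|\mathrm{Reg}_T|\le CT^{\alpha_k}\ln^2T.$$

*With probability at least $1-1/T$, for every $t\le T$, neither player can gain more than $CT^{\alpha_k}\ln^2T$ by deviating from $(p_{t+1},q_{t+1})$ in the game $F_t$.*

The proof is an induction. Accurate estimates give good kernels by Theorem 2, and good kernels keep the estimates accurate by Theorem 3.

It matters that step 4 plays the smoothed point. Inequality (2) bounds the bias at each fixed point, but not along a moving sequence of points. By playing from the kernel, the players receive in expectation the payoff of the matrix game they are estimating. The bias then affects only the benchmark.

The last ingredient is a second-moment form of the matrix-game guarantee in [1].

**Lemma 3.** *If $\eta\|B_t\|_\infty\le1$ for all $t$, then*

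$$\Big|\sum_tp_t^\top B_tq_t-V(A_T)\Big|\le\frac{\ln|\mathcal G|}\eta+\eta\sum_t\sum_{i,j}p_{t,i}\,q_{t,j}\,B_t(i,j)^2,$$

*where $V(A_T)$ is the value of the matrix game $A_T$.*

## 6 Nonconvex Games and Higher-Order Feedback

Since $\mathcal F_{\rm smooth}\subset\mathcal F_{\rm weak}$, Theorem 4 applies to smooth games with no convexity, measured against the mixed value. By Theorem 1, strong convexity-concavity does not improve the exponents. For smooth games we can also identify the limit of all local methods.

**Theorem 5.** *With feedback of order 2, there is an algorithm with $\mathbb E|\mathrm{Reg}_T|\le CT^{\alpha_2}\ln^2T$ against every adaptive adversary using $\mathcal F_{\rm smooth}$.*

The algorithm is Kernel-RFTL with $K_{t,z}$ replaced by the point mass at $z$. In step 3 it draws $W$ uniformly from $Z$ and uses

$$\hat g(z)=f(W)+\langle\nabla f(W),z-W\rangle+(z-W)^\top\nabla^2f(W)(z-W)\int_{\sqrt\epsilon}^1\frac{\mathbf 1\{W\in(1-s)z+sZ\}}{s^{d+1}}\,ds.\tag{5}$$

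By Theorem 1, no further local information improves this exponent.

## 7 Conclusion

We found the optimal exponent of NE regret under bandit and gradient feedback in every dimension, and under the richest local feedback for smooth games. The fast rates of [1,2] depend on global access to the payoffs. Without it, the players must learn the whole cumulative game and pay for each observation.

A gap of $\ln^2T$ remains between our bounds, and we have not optimized how the upper-bound constants depend on $d$. The algorithms are coordinated and use a grid of size exponential in $d$.

## Appendix A: Omitted Proofs

### Proof of Theorem 1

Let $R$ be $\sqrt T$ plus the supremum in (a) or (b), as appropriate. We may regard the algorithm as drawing each action from a law determined by the past actions and feedback. Until Step 6 we exclude the case $k=2$, $d\le3$, so that $\alpha_k=1-2/(d+6-2k)$.

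**Step 1: the payoffs.** Put

$$\lambda=\frac1{200},\qquad r=\frac\rho{24}\,T^{-1/(d+6-2k)},\qquad\beta=\frac{\lambda r^2}6,\qquad n=\lfloor T/3\rfloor\ge\frac T4.$$

Phases I and II have $n$ rounds each, and phase III has the remaining $T-2n$.

A maximal $3r$-separated subset of $(\rho/4)\mathbb B$ has $M\ge(\rho/(12r))^d\ge4$ points. The closed balls of radius $r$ around them, which we call *cells*, are disjoint and lie in $(\rho/2)\mathbb B$. For a cell with centre $w$, define

$$\varphi_w(z)=\beta\big(1-\|z-w\|^2/r^2\big)_+^3.$$

This function is $C^2$, with $\|\nabla\varphi_w\|\le\lambda r$ and $\|\nabla^2\varphi_w\|_{\rm op}\le\lambda$.

Every payoff will have the form $f_t=\bar f_t+\nu_t$, where

$$\bar f_t(z)=\lambda Q(z-c_t)+h_t(z),\qquad\nu_t(z)=\tfrac1{10}\big(a_t+\langle b_t,z\rangle/\sqrt d\big).$$

Here $\|c_t\|\le8$, and $h_t$ is zero or a difference of two bumps on distinct cells. All coordinates of the vectors $(a_t,b_t)$ are independent, with density $\frac32(1-|s|)_+^2$. Since $\|z-c_t\|\le10$ and $|\nu_t|\le1/4$, these payoffs lie in $\mathcal F_{\rm strong}$. Second moments give

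$$\mathbb E\Big\|\sum_t\nu_t\Big\|_\infty\le\frac{\sqrt T}4,\qquad\mathbb E\Big|\sum_t\nu_t(z_t)\Big|\le\frac{\sqrt T}4.\tag{6}$$

If $\bar c$ is the average of the centres $c_t$, then $\sum_tQ(z-c_t)$ equals $TQ(z-\bar c)$ plus a constant. Its saddle point is the Euclidean projection of $\bar c$ onto $Z$.

**Step 2: two cells are rarely visited.** Let $x^*$ and $y^*$ have the largest norms in $X$ and $Y$, and put $z^*=(x^*,y^*)$. In phase I, every scenario uses $c_t=4z^*$ and $h_t=0$. Afterwards, scenario 1 uses $c_t=(0,y^*)$ and scenario 2 uses $c_t=(x^*,0)$, both with $h_t=0$.

In both scenarios $\bar c=(\gamma x^*,\gamma'y^*)$ with $\gamma,\gamma'\ge1$, and this point projects to $z^*$. By (6), in both scenarios,

$$\Big|\mathbb E\sum_t\big(\bar f_t(z_t)-\bar f_t(z^*)\big)\Big|\le R.$$

Phase I contributes the same amount to the two expectations. In scenario 1, each later term is

$$\lambda\big(\|x_t\|^2-\|x^*\|^2-\|y_t-y^*\|^2\big)\le0.$$

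So phase I contributes at least $-R$. In scenario 2, each later term is

$$\lambda\big(\|x_t-x^*\|^2+\|y^*\|^2-\|y_t\|^2\big)\ge0,$$

and it is at least $\lambda\rho^2$ when $\|z_t\|\le\rho/2$. Hence, in scenario 2, the cells receive at most $2R/(\lambda\rho^2)$ visits in expectation during phase II.

Let $w_+,w_-$ be the centres of the two cells with the fewest expected visits. Let $\tau$ count the phase II visits to these two cells. Writing $\mathbb E_0$ for expectation in scenario 2, we have

$$\mathbb E_0\tau\le\frac{4R}{\lambda\rho^2M}.\tag{7}$$

**Step 3: hiding a sign.** Scenario 3 has parameters $\theta,j\in\{\pm1\}$. Phase II uses $c_t=(x^*,0)$ and $h_t=\theta(\varphi_{w_+}-\varphi_{w_-})$. Phase III uses $h_t=0$ and

$$c_t=\frac{Tw_j-4nz^*-n(x^*,0)}{T-2n},$$

which has norm at most 8. Now $\bar c=w_j$. The convex-concave function $\sum_t\bar f_t$ has zero gradient at $w_j$, so

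$$V\Big(\sum_t\bar f_t\Big)=v_j+n\beta\theta j,\tag{8}$$

where $v_j$ does not depend on $\theta$.

Let $\mathcal H$ be the history of actions and feedback through phase II. Denote its law by $P_\theta$ in scenario 3 and by $P_0$ in scenario 2. Put $\tau_0=r^{2k-4}/(10d)$. We claim that

$$\mathrm{TV}(P_\theta,P_0)\le\frac18+\frac{\mathbb E_0\tau}{\tau_0}.\tag{9}$$

Let $P_\theta'$ be the law obtained when the bumps appear in the feedback only on the first $\lfloor\tau_0\rfloor$ visits. If $k=2$, then $\tau_0<1$, and locality gives $P'_\theta=P_0$ for any oracle.

If $k\le1$, adding $h_t$ changes the feedback at $z$ exactly as a shift of $(a_t,b_t)$ would. The shift is

$$\delta=\big(10h_t(z),\,0\big)\ \text{ for }k=0,\qquad\delta=10\big(h_t(z)-\langle\nabla h_t(z),z\rangle,\ \sqrt d\,\nabla h_t(z)\big)\ \text{ for }k=1.$$

In both cases $\|\delta\|^2\le dr^{4-2k}/200$. The derivative of the square root of the noise density has squared $L^2$ norm 3. So the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two feedback laws is at least

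$$1-\tfrac32\|\delta\|^2\ge1-10^{-3}/\tau_0.$$

Along any history, the conditional laws under $P_0$ and $P_\theta'$ differ in at most $\lfloor\tau_0\rfloor$ rounds. Backward induction on the rounds shows that the affinity of $P_0$ and $P'_\theta$ is at least $(1-10^{-3}/\tau_0)^{\lfloor\tau_0\rfloor}\ge1-10^{-3}$. Thus, for every $k$,

$$\mathrm{TV}(P'_\theta,P_0)\le\sqrt{2\cdot10^{-3}}<1/16.$$

The laws $P_\theta$ and $P_\theta'$ agree on $\{\tau\le\tau_0\}$. Their distance is therefore at most $P'_\theta(\tau>\tau_0)\le\mathbb E_0\tau/\tau_0+1/16$. This proves (9).

**Step 4: a hidden sign forces regret.** Suppose $\mathrm{TV}(P_+,P_-)\le1/2$. We show that $R\ge n\beta/2$. The total payoff $S=\sum_tf_t(z_t)$ is determined by the feedback. Given $(\mathcal H,j)$, its law does not depend on $\theta$.

For (a), fix $j=+1$. The laws of $S$ for the two signs are within total variation $1/2$. Hence

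$$\mathbb E_+|S-v_+-n\beta|+\mathbb E_-|S-v_++n\beta|\ge n\beta.$$

Now (6) and (8) give $R\ge n\beta/2$.

For (b), define two adversaries, indexed by $\sigma=\pm1$. Each draws $\theta$ uniformly. After phase II it computes the posteriors $\varpi_\pm=\Pr(\theta=\pm1\mid\mathcal H)$ and draws the sign $j$ with

$$\mathbb E[j\mid\theta,\mathcal H]=\sigma\theta\,\frac{\min(\varpi_+,\varpi_-)}{\varpi_\theta}.$$

Then $\mathbb E[j\mid\mathcal H]=0$. So the law of $(\mathcal H,j)$, and hence that of $S-v_j$, is the same for both adversaries. On the other hand,

$$\mathbb E[\theta j]=2\sigma\,\mathbb E\min(\varpi_+,\varpi_-)=\sigma\big(1-\mathrm{TV}(P_+,P_-)\big).$$

By (6) and (8), the two values of $\mathbb E\,\mathrm{Reg}_T$ differ by at least $n\beta-\sqrt T/2$. Again $R\ge n\beta/2$.

**Step 5: combining the bounds.** If $\mathbb E_0\tau\le\tau_0/8$, then (9) and Step 4 give $R\ge n\beta/2$. Otherwise (7) gives $R\ge\lambda\rho^2M\tau_0/32$. Our parameters satisfy

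$$\frac{n\beta}2\ge\frac{\lambda\rho^2T^{\alpha_k}}{48\cdot24^2},\qquad M\tau_0\ge\frac{2^d}{10d}T^{\alpha_k}\ge\frac{T^{\alpha_k}}{10}.$$

In both cases $R\ge10^{-7}\rho^2T^{\alpha_k}$.

**Step 6: the case $k=2$, $d\le3$.** Here $\alpha_2=2/3$. Take $r=\rho/24$ and fix any two cells. In phase II of scenarios 2 and 3, use the bump term $\varsigma_t(\varphi_{w_+}-\varphi_{w_-})$. The $\varsigma_t$ are independent signs, with mean 0 in scenario 2 and mean $\theta T^{-1/3}$ in scenario 3.

Count the centred part of this term as noise. Then (6) still holds, because $(1+\sqrt2)/10+\beta\le1/4$. Step 2 gives $\mathbb E_0\tau\le2R/(\lambda\rho^2)$. The two laws of $\varsigma_t$ have affinity at least $1-T^{-2/3}$, so the same is true of the feedback at a visit. Therefore (9) holds with $\tau_0=10^{-3}T^{2/3}$. Step 4 holds with $\beta T^{-1/3}$ in place of $\beta$. We obtain

$$R\ge\min\Big\{\frac{\lambda\rho^2\tau_0}{16},\ \frac{n\beta T^{-1/3}}2\Big\}\ge10^{-7}\rho^2T^{2/3}.\qquad\square$$

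*Extra queries.* With $\Lambda$ local queries per round, take $r=(\rho/48)(\Lambda T)^{-1/d}$, so that $M\ge16\Lambda T$. In scenario 2, some two cells receive at most $1/8$ queries in total in expectation. Locality gives $\mathrm{TV}(P_\theta,P_0)\le1/8$. Step 4 then yields the bound stated after Theorem 1.

### Proof of Lemma 1

We first prove that

$$D_{z+\xi}(\zeta)\le4D_z(2\xi)+2D_z(2\zeta).\tag{10}$$

Assume the right side is finite. Then all the points used below lie in $Z$. Write $z=(x,y)$, $\xi=(u,v)$, $\zeta=(a,b)$ and $z'=(x,y+v)$.

Whenever $x\pm e\in X$, expanding the definitions gives

$$\phi_{(x,y+v)}(e)+\phi_{(x,y-v)}(e)+\psi_{(x+e,y)}(v)+\psi_{(x-e,y)}(v)=2\phi_z(e)+2\psi_z(v).$$

Every term on the left is nonnegative, so $\phi_{z'}(e)\le2\phi_z(e)+2\psi_z(v)$. Since $\phi_{z'}$ is nonnegative, convex and even,

$$\begin{aligned}\phi_{z+\xi}(a)&\le\phi_{(x+u,y+v)}(a)+\phi_{(x-u,y+v)}(a)\\&=\phi_{z'}(u+a)+\phi_{z'}(u-a)-2\phi_{z'}(u)\\&\le\phi_{z'}(2u)+\phi_{z'}(2a)\\&\le2\phi_z(2u)+2\phi_z(2a)+4\psi_z(v).\end{aligned}$$

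Exchanging the players gives $\psi_{z+\xi}(b)\le2\psi_z(2v)+2\psi_z(2b)+4\phi_z(u)$. Adding the two bounds and using (1) proves (10).

Now put $w=z+\xi$. By (10) and (1), $D_w(2\xi)\le4D_z(2\xi)+2D_z(4\xi)\le4D_z(4\xi)$. Applying (10) at $w$ with displacement $-\xi$ gives

$$D_z(\zeta)\le4D_w(2\xi)+2D_w(2\zeta)\le16D_z(4\xi)+2D_w(2\zeta).$$

One more use of (1) finishes the proof. $\square$

### Proof of Lemma 2

Let $f=J/T$, so that $f$ is 4-Lipschitz and $D^J/H=D^f/\epsilon$. For $w=(x,y)\in(1-\epsilon/2)Z$, define the approximate subdifferentials

$$\begin{aligned}G_1(w)&=\{a:\ f(x',y)\ge f(x,y)+\langle a,x'-x\rangle-\epsilon\ \text{ for all }x'\in X\},\\G_2(w)&=\{b:\ -f(x,y')\ge-f(x,y)+\langle b,y'-y\rangle-\epsilon\ \text{ for all }y'\in Y\}.\end{aligned}$$

*Small flat regions have large subdifferentials.* Let $a_0$ be a subgradient of $f(\cdot,y)$ at $x$. Put

$$h(u)=f(x+u,y)-f(x,y)-\langle a_0,u\rangle\ge0,\qquad S=\{u:\ x+u\in X,\ h(u)\le\epsilon\}.$$

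The set $S$ is a convex body with 0 in its interior.

We claim that $a_0+\epsilon S^\circ\subseteq G_1(w)$. Let $a\in\epsilon S^\circ$ and $x+u\in X$. If $u\in S$, then $\langle a,u\rangle\le\epsilon\le h(u)+\epsilon$. If not, choose $\gamma\in(0,1)$ with $h(\gamma u)=\epsilon$. Then $\langle a,u\rangle\le\epsilon/\gamma\le h(u)$ by convexity. This proves the claim.

By John's theorem, $c+E\subseteq S^\circ\subseteq c+d_1E$. Since $0\in S^\circ$, we get $S^\circ\subseteq2d_1E$, and hence $S\cap(-S)\supseteq E^\circ/(2d_1)$. The product $|E||E^\circ|$ depends only on $d_1$. Therefore

$$|S\cap(-S)|\ge\frac1{C|S^\circ|}\ge\frac{\epsilon^{d_1}}{C|G_1(w)|}.$$

On $S\cap(-S)$ we have $\phi_w(u)=h(u)+h(-u)\le2\epsilon$. The same argument applies to $-f(x,\cdot)$. Integrating $e^{-D_w^f/\epsilon}$ over the product of the two resulting sets gives

$$\frac1{m^J(w)}\le C\epsilon^{-d}\,|G_1(w)\times G_2(w)|.\tag{11}$$

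*The subdifferentials have small total volume.* Consider the closed set

$$\Gamma=\{(w,g):\ w\in(1-\epsilon/2)Z,\ g\in G_1(w)\times G_2(w)\}\subset\mathbb R^{2d}.$$

The ball of radius $\rho\epsilon/2$ around $w$ lies in $Z$. Since $f$ is 4-Lipschitz, both blocks of $g$ have norm at most $4+2/\rho$.

Take $(w,g),(w',g')\in\Gamma$, with $w'=(x',y')$. Use the two defining inequalities at $w$ with test points $x',y'$, and the two at $w'$ with test points $x,y$. When we add them, all values of $f$ cancel, leaving

$$\langle g-g',w-w'\rangle\ge-4\epsilon.$$

In particular, $w+g=w'+g'$ implies $\|w-w'\|\le2\sqrt\epsilon$.

The map $(w,g)\mapsto(w,w+g)$ preserves volume. On the image of $\Gamma$, the second coordinate has norm at most $C$. For each value of it, the first coordinate lies in a ball of radius $2\sqrt\epsilon$. Hence $|\Gamma|\le C\epsilon^{d/2}$. Integrating (11) over $w$ proves the lemma. $\square$

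### Proof of Theorem 2

Each $f_s+Q$ is convex-concave, 4-Lipschitz and bounded by 2. So each $J_s$ is convex-concave and $4T$-Lipschitz. The hypothesis gives $|D_z^{\hat J_s}-D_z^{J_s}|\le20H$ where these are finite. Consequently,

$$\pi_z^{\hat J_s}\le e^{40}\,\pi_z^{J_s}.\tag{12}$$

*Proof of (3).* Write $J=J_{t-1}$. Let $z\in\mathcal G$ and $w=z+\kappa\xi$, with $z\pm\xi\in Z$. Then

$$w=(1-\kappa)z+\kappa(z+\xi)\in(1-\epsilon/2)Z.$$

Since $64\kappa\le1$, Lemma 1 gives $D^J_z(\zeta)\le D^J_z(\xi)+D^J_w(4\zeta)$. Exponentiating and integrating over $\zeta$, we get $m^J(z)\ge4^{-d}e^{-D^J_z(\xi)/H}m^J(w)$. Therefore

$$K_z^J(w)=\kappa^{-d}\pi^J_z(\xi)\le\frac{(4/\kappa)^d}{m^J(w)}.$$

The right side does not depend on $z$. Lemma 2 and (12) now give (3).

*Proof of (2).* For convex-concave $f$, the average of the four values $f(x\pm u,y\pm v)$ lies between $f(z)-\psi_z(v)/2$ and $f(z)+\phi_z(u)/2$. It is therefore within $D_z^f(u,v)/2$ of $f(z)$.

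Apply this to $f_s+Q/2$ and to $Q/2$, whose difference is $f_s$. The kernel is invariant under both sign changes. By (1) and (12),

$$|K_{s,z}f_s-f_s(z)|\le\frac{e^{40}\kappa}2\,\delta_s,\qquad\text{where }\ \delta_s=\mathbb E_{\xi\sim\pi_z^{J_{s-1}}}D_z^{f_s+Q}(\xi).$$

On the support of this distribution, $0\le D_z^{f_s+Q}\le8\le H$. Since $e^{-a}\le1-a/2$ on $[0,1]$,

$$\frac{m^{J_s}(z)}{m^{J_{s-1}}(z)}=\mathbb E_{\xi\sim\pi_z^{J_{s-1}}}e^{-D_z^{f_s+Q}(\xi)/H}\le e^{-\delta_s/(2H)}.$$

Initially $m^{J_0}(z)\le|Z|$. If $\|\xi\|\le\rho\epsilon$, then $z\pm\xi\in Z$ and $D_z^{J_t}(\xi)\le12H$. So $m^{J_t}(z)\ge e^{-12}(\rho\epsilon)^d|\mathbb B|$. Telescoping gives $\sum_{s\le t}\delta_s\le CH\ell$, with $C$ independent of $c_1$. The total bias is at most $Cc_1H$, which is at most $H$ for small enough $c_1$. $\square$

### Proof of Theorem 3

*Bandit feedback.* Direct integration gives $\mathbb E\hat g(z)=K_zf$. Also $|\hat g(z)|\le N$ and $\mathbb E\hat g(z)^2\le N\int K_z^2/\bar K\le N$. For $k=0$ we have $\epsilon^3T/\ell^2=\ell^{d+4}\epsilon^{-d/2}$. So (3) implies both bounds in (4).

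*Gradient feedback.* Each $W_s$ has a density. By Fubini's theorem, almost surely $f$ is differentiable at $W_s$ for almost every $s$. Hence

$$\mathbb E\hat g(z)=\int_0^1\mathbb E\langle\nabla f(W_s),W_0-U\rangle\,ds=K_zf-\mathbb Ef(U).$$

Since $\|b_z^s\|\le\operatorname{diam}Z\le3$,

$$|\hat g(z)|\le3\sup_s\frac{N_s}{\omega(s)},\qquad\mathbb E\hat g(z)^2\le9\int_0^1\frac{N_s}{\omega(s)}\,ds.$$

We bound $N_s$ in two ways. The density $K_z^s$ is obtained from $K_z$ by a Markov transition that does not depend on $z$. Applying that transition to $\bar K$ shows that $N_s\le N$. Also, $K_z^s$ is supported in $Z$ and is at most $1/(s^d|Z|)$, so $N_s\le s^{-d}$.

Put $\bar s=\max(s,\sqrt\epsilon)$. The two bounds and (3) give $N_s\le C\ell^d\bar s^{-d}$. Since $\int_0^1ds/\bar s\le\ell$, we get $N_s/\omega(s)\le C\ell^{d+1}\bar s^{1-d}$. Using $d\ge2$, we conclude that

$$|\hat g(z)|\le C\ell^{d+1}\epsilon^{(1-d)/2},\qquad\mathbb E\hat g(z)^2\le C\ell^{d+2}\epsilon^{1-d/2}.$$

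For $k=1$ we have $\epsilon^3T/\ell^2=\ell^{d+2}\epsilon^{1-d/2}$, and (4) follows. $\square$

### Proof of Lemma 3

Let $\Phi(A)$ be the value of the regularized game with matrix $A$. Then $\Phi(0)=0$ and $|\Phi(A)-V(A)|\le\ln|\mathcal G|/\eta$.

Let $(p,q)$ be the regularized saddle point for $A$, so that $q_j\propto e^{\eta(p^\top A)_j}$. Suppose $\eta\|B\|_\infty\le1$. Keep $p$ fixed and let Player 2 best respond in the regularized game $A+B$. This gives

$$\Phi(A+B)-\Phi(A)\le\frac1\eta\ln\sum_jq_je^{\eta(p^\top B)_j}\le p^\top Bq+\eta\sum_{i,j}p_iq_jB(i,j)^2.$$

The second step uses $e^a\le1+a+a^2$ for $|a|\le1$, and then Jensen's inequality. Keeping $q$ fixed gives the corresponding lower bound, with the last term subtracted. Summing over $t$ proves the lemma. $\square$

### Proof of Theorem 4

Let $\mathbb E_t$ denote expectation given the past and $f_t$. Put $g_t(z)=K_{t,z}f_t$ and $\Sigma_t=\sum_{s\le t}c(f_s)$. Call time $t$ *good* if

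$$\max_{z\in\mathcal G}|A_t(z)+\Sigma_t-F_t(z)|\le2H.$$

Time 0 is good. Rounding changes $F_t$ by at most $3H$, so at a good time

$$\|\hat J_t+\Sigma_t-J_t\|_\infty=\|A_t([\cdot])+\Sigma_t-F_t\|_\infty\le5H.\tag{13}$$

Let $\chi_t$ indicate that times $0,\dots,t-1$ are all good. When $\chi_t=1$, Theorems 2 and 3 give

$$\mathbb E_tB_t(z)=g_t(z)-c(f_t),\qquad|B_t(z)|\le\frac{CH}{\ell^2},\qquad\mathbb E_tB_t(z)^2\le\frac{CH^2}{T\ell^2}.\tag{14}$$

*All times are good with high probability.* For each $z\in\mathcal G$, consider the martingale

$$M_t(z)=\sum_{s\le t}\chi_s\big(B_s(z)-g_s(z)+c(f_s)\big).$$

Let $\mathcal E$ be the event that $|M_t(z)|\le H$ for all $t$ and $z$. By (14) and Freedman's inequality, for large $T$,

$$\Pr(\mathcal E^c)\le2T^de^{-\ell^2/C}\le1/T.$$

On $\mathcal E$, if $\chi_t=1$, then (2) and $|M_t(z)|\le H$ show that time $t$ is good. By induction, every time is good on $\mathcal E$.

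*The regret.* Put $\Delta_t=\chi_t\big(f_t(z_t)-c(f_t)-p_t^\top B_tq_t\big)$. On $\mathcal E$,

$$\mathrm{Reg}_T=\sum_t\Delta_t+\Big(\sum_tp_t^\top B_tq_t-V(A_T)\Big)+\Big(V(A_T)+\Sigma_t-V(F_T)\Big).$$

Consider the first term. Step 4 of the algorithm has expected payoff $p_t^\top g_tq_t$, and step 3 has probability $\epsilon$. So $|\mathbb E_t\Delta_t|\le2\epsilon$. By (14) and Jensen's inequality, $\mathbb E_t\Delta_t^2\le8+CH^2/(T\ell^2)$. Hence

$$\mathbb E\Big|\sum_t\Delta_t\Big|\le2H+\sqrt{8T+CH^2/\ell^2}\le CH.$$

For the second term, on $\mathcal E$ we have $\eta\|B_t\|_\infty\le C/\ell\le1$. Lemma 3 bounds its absolute value by

$$dH+\eta\sum_t\chi_t\sum_{i,j}p_{t,i}\,q_{t,j}\,B_t(i,j)^2.$$

By (14), this has expectation at most $CH$.

The game $A_T([\cdot])$ on $Z$ has the same value as the matrix $A_T$, because rounding acts separately on $x$ and $y$. So (13) bounds the third term by $5H$. The event $\mathcal E^c$ contributes at most $2T\Pr(\mathcal E^c)\le2$. Altogether, $\mathbb E|\mathrm{Reg}_T|\le CH$.

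*The equilibrium.* The regularizers take values in $[0,\ln|\mathcal G|]$. So a deviation from $(p_{t+1},q_{t+1})$ gains at most $\ln|\mathcal G|/\eta\le dH$ in the game $A_t$. On $\mathcal E$, by (13), it gains at most $(d+10)H$ in the game $F_t$. $\square$

### Proof of Theorem 5

Let $U$ be uniform on $Z$, and put $W_s=(1-s)z+sU$. Taylor's formula gives

$$f(z)=f(U)+\langle\nabla f(U),z-U\rangle+\int_0^1s\,(z-U)^\top\nabla^2f(W_s)(z-U)\,ds.$$

We have $z-U=(z-W_s)/s$. Relative to the uniform law on $Z$, the density of $W_s$ is $s^{-d}$ on $(1-s)z+sZ$ and zero elsewhere. So the mean of (5) is the expectation of the right side above, with the range $s<\sqrt\epsilon$ omitted. Since $\|z-U\|^2\le8$,

$$|\mathbb E\hat g(z)-f(z)|\le4\epsilon.$$

The event $W\in(1-s)z+sZ$ has probability $s^d$ and implies $\|z-W\|^2\le8s^2$. Put $d'=\max(d,4)$. The last term of (5) is bounded in absolute value by

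$$8\int_{\sqrt\epsilon}^1s^{1-d}\,ds\le8\ell\,\epsilon^{1-d'/2}.$$

By Minkowski's inequality, its $L^2$ norm is at most

$$8\int_{\sqrt\epsilon}^1s^{1-d/2}\,ds\le8\ell\,\epsilon^{1-d'/4}.$$

The first two terms of (5) total at most 4 in absolute value. For $k=2$ we have $\epsilon^3T/\ell^2=\ell^{d'}\epsilon^{2-d'/2}$. So (4) holds in every round, without any condition on the past.

Now repeat the proof of Theorem 4 with $\chi_t\equiv1$, $c(f)=0$ and $g_t=\mathbb E_tB_t$. The total bias is at most $4H$ at each grid point. Hence, on $\mathcal E$, (13) holds with $8H$ in place of $5H$. Also $|\mathbb E_t\Delta_t|\le6\epsilon$. The other bounds are unchanged, and $\mathbb E|\mathrm{Reg}_T|\le CH$. $\square$
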